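\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\calu{\mathcal U}
\def\calp{\mathcal P}
\def\sig{\mathcal S}
\def\fct{\hat\theta_{\tt FCT}}

\begin{document}

\title{Sharp Limits on the Adaptation and Noise Gains of Finite-time Observers for High-order Switched Power Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much excitation a high-order switched power converter can supply to a finite-time observer. Bobtsov, Ortega, Nikolaev and He use such an observer to implement a PI passivity-based controller, under an excitation condition whose cost is not quantified. We consider leaky port-Hamiltonian converters with known, uniformly bounded system matrices. They have $n$ states, $p$ sensors and $q$ switches, driven by a fixed number $m$ of duty ratios that may change arbitrarily fast. Let $k=\lceil n/(p+2q)\rceil$. As $n/p\to\infty$, the least noise gain of an observer that is exact at a fixed time, over all such converters, inputs and observers, is
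$$
\exp\Big\{(1+o(1))\Big[k\ln k+\frac{\ln^2(n/p)}{2\ln(m+1)}\Big]\Big\}.
$$
The least adaptation gain that meets the excitation condition by that time is
$$
\exp\Big\{(2+o(1))\,n\Big[k\ln k+\frac{\ln^2(n/p)}{\ln(m+1)}\Big]\Big\}.
$$
Thus a switch can replace two sensors, and no more, until a superpolynomial floor is reached. Their observer attains both limits on a network of \'Cuk cells driven by a multiscale probing signal.
\end{abstract}

\section{Introduction}
\label{sec1}

Switched power converters usually have fewer sensors than energy storage elements, so a state-feedback controller has to be combined with an observer. An important case is the PI passivity-based controller (PI-PBC) of \cite{HER}, which is globally stabilizing for all positive gains. Bobtsov, Ortega, Nikolaev and He \cite{BOB} implement it with a generalized parameter estimation-based observer (GPEBO) \cite{ORT} and dynamic regressor extension and mixing (DREM) \cite{ARA}. Their observer has finite convergence time (FCT) if the adaptation gain $\gamma$, multiplied by the energy of a certain determinant, reaches a threshold.

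They regard this condition as very weak, note that additional sensors make it easier to meet, and argue that the design avoids noise-sensitive high-gain injection. Yet their simulations of a fourth-order \'Cuk converter use $\gamma=10^{12}$. Later work shows that observability on one interval suffices for exponential \cite{WAN} and for exact \cite{YIalg} reconstruction, and treats noise under uniform complete observability \cite{GLU}. These results do not say how much excitation a converter is {\em able} to provide.

The objective of this paper is to answer that question when the number $n$ of states is large compared with the number $p$ of sensors. We fix the number $m$ of duty ratios, a bound on the system matrix, a level of leakage and the convergence time. We then optimize over the converter, the input and the observer. The conclusions, which refer to the leading term of the logarithm of the gains, are as follows.
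\begin{enumerate}[{\bf R1}]
\item A switch is worth {\em two sensors}. The best converter with $p$ sensors and $q$ switches has the noise gain of the best unswitched one with $p+2q$ sensors, as long as $n/(p+2q)\ge\ln^2(n/p)$.
\item There is a floor that {\em no number of switches} removes. The logarithm of the noise gain is asymptotically at least $\ln^2(n/p)/(2\ln(m+1))$, and the constant is sharp.
\item The observer of \cite{BOB} attains these limits on a suitable converter, provided a {\em probing signal} is used. Under the PI-PBC alone the switches do not lower the required value of $\ln\gamma$ below $2(n^2/p)\ln(n/p)$.
\end{enumerate}

For time-invariant systems it is well known that Gramians of systems with few sensors or actuators are badly conditioned \cite{BEC,PAS}. Their short-time asymptotics are classical \cite{SEI}, and their optimization under a rank constraint is studied in \cite{TRE}. The case $q=0$ of our result is of this kind, and we claim no novelty for it. Li {\em et al.} \cite{LIa,LIb} showed that switching can reduce the control energy by orders of magnitude, and described its scaling with the duration of the modes for a given network. That a fast signal creates {\em virtual measurements} is the idea of \cite{COM}, applied to parameter estimation-based observers in \cite{YIinj} and to pulse-width modulation in \cite{SUR}. To our knowledge, sharp bounds in the dimension that hold over all switching signals have not been reported.

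The proofs rest on two constructions.
\begin{enumerate}[{\bf T1}]
\item We hide a state from the sensors by annihilating the coefficients of the Chen--Fliess series \cite{FLI} of the output, on a {\em different time grid for each order}. The closest argument we know is in \cite{FER}, where a single grid is balanced against the order of the series in order to store a path. With a single grid, that balance gives only half of the exponent in {\bf R2}.
\item We build a probing signal from which all these coefficients, up to a given order, can be demodulated at almost the least possible cost. It is a quantitative version of the universal inputs of \cite{SUS}, and its nested form resembles the concatenated pulse sequences of \cite{KHO}. Its application to converters uses the diagonal scaling of high-gain observer theory \cite{GAU}.
\end{enumerate}

Section \ref{sec2} recalls the observer and formulates the problem. Section \ref{sec3} states the main result and proves the lower bounds. The probing signal is designed in Section \ref{sec4} and used in Section \ref{sec5} to prove the upper bounds. Section \ref{sec6} returns to the PI-PBC, and Section \ref{sec7} concludes.\\

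\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$, with induced norm $\|\cdot\|$. The maximum norm is $|\cdot|_\infty$, with induced norm $\|\cdot\|_\infty$; for a row vector the latter is the sum of the absolute values of its entries. We write $\|\cdot\|_2$ for the $\mathcal L_2$ norm of a signal and $e_v$ for a coordinate vector. Throughout, $d:=m+1$. A {\em word} is a string $w=i_1\cdots i_j$ over $\{0,\dots,m\}$, of length $|w|=j$. We put $A_w:=A_{i_1}\cdots A_{i_j}$, with $A_w=I$ for the empty word.

\section{The Observer of \cite{BOB} and the Problem Formulation}
\label{sec2}

In coordinates where the stored energy is $\frac12|x|^2$, the converter model of \cite{BOB} is
\begin{equation}
\label{sys}
\dot x=\Lambda(u)x+\Big(G_0+\sum_{i=1}^mG_iu_i\Big)E,\qquad y_m=Cx,
\end{equation}
with $x\in\mathbb R^n$, $y_m\in\mathbb R^p$ and
$$
\Lambda(u)=A_0+\sum_{i=1}^mu_iA_i,\qquad A_0:=J_0-R,\qquad A_i:=J_i\quad(i\ge1).
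$$
The matrices $J_i$ are skew-symmetric, $R$ is symmetric, and all parameters are known.

We fix $m\ge1$, $L>0$, $r\in(0,L/(3d)]$, $T>0$ and $\mu\in(0,1)$. An {\em input} is a measurable signal with values in a fixed set $\calu\subset[0,1]^m$ that is not contained in an affine hyperplane. For instance, $\calu$ may be a small neighborhood of an operating point. It may also be $\{0,1\}^m$, in which case \eqref{sys} is the switched model and no averaging is involved.

\begin{definition}\em
The class $\calp(n,p,q)$ consists of the systems \eqref{sys} with
$$
\max_{u\in[0,1]^m}\|\Lambda(u)\|\le L,\qquad R\ge rI,\qquad\|C\|\le1,\qquad\operatorname{rank}[J_1\ \cdots\ J_m]\le2q.
$$
\end{definition}

We thus count as one {\em switch} a skew-symmetric matrix of rank two, as contributed by the transistor--diode pair of a boost or \'Cuk converter. Several switches may share a duty ratio.

\subsection{The FCT GPEBO+DREM observer}

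For gains $\lambda,\gamma>0$, the observer of \cite{BOB} is
\begin{equation}
\label{obs}
\begin{aligned}
\dot\xi&=\Lambda(u)\xi+\Big(G_0+\sum_{i=1}^mG_iu_i\Big)E,\\
\dot\Phi&=\Lambda(u)\Phi,&\Phi(0)&=I,\\
\dot Y&=-\lambda Y+\lambda\Phi^\top C^\top(y_m-C\xi),&Y(0)&=0,\\
\dot\Omega&=-\lambda\Omega+\lambda\Phi^\top C^\top C\Phi,&\Omega(0)&=0,\\
\dot\omega&=-\gamma\Delta^2\omega,&\omega(0)&=1,\\
\dot{\hat\theta}&=\gamma\Delta(\operatorname{adj}\{\Omega\}Y-\Delta\hat\theta),&\Delta&:=\det\{\Omega\},
\end{aligned}
\end{equation}
with the estimate
$$
\hat x=\xi+\Phi\fct,\qquad\fct:=\frac{\hat\theta-\omega_c\hat\theta(0)}{1-\omega_c},\qquad\omega_c:=\min\{\omega,1-\mu\}.
$$
Put $\theta:=x(0)-\xi(0)$, so that $x=\xi+\Phi\theta$. We have chosen the sign in the equation of $Y$, and the initial values of $Y$ and $\Omega$, so that the identity $Y=\Omega\theta$ used in \cite{BOB} holds. It gives $\hat\theta-\theta=\omega[\hat\theta(0)-\theta]$, and hence
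\begin{equation}
\label{err}
\hat x-x=\frac{\omega-\omega_c}{1-\omega_c}\,\Phi\,[\hat\theta(0)-\theta].
\end{equation}
The following condition of \cite{BOB} is therefore sufficient for $\hat x(t)=x(t)$, $t\ge t_c$. It is also necessary unless $\hat\theta(0)=\theta$.

\begin{assumption}\em
\label{ass1}
There is a time $t_c>0$ with $\gamma\int_0^{t_c}\Delta^2\,dt\ge-\ln(1-\mu)$.
\end{assumption}

For every converter in the class and every vector $\theta$ we have
\begin{equation}
\label{basic}
e^{-Lt}|\theta|\le|\Phi(t)\theta|\le e^{-rt}|\theta|,\qquad
\theta^\top\Omega(t)\theta\le\sup_{s\le t}|C\Phi(s)\theta|^2\le|\theta|^2.
\end{equation}

\subsection{Minimal gain problem formulation}

An {\em FCT observer} is any map from the record of $(u,y_m)$ on $[0,T]$ to a vector $\hat x(T)$ that equals $x(T)$ for all $x(0)$. The input may be preassigned or generated by deterministic causal output feedback. The {\em noise gain} is the least $\kappa\in[0,\infty]$ such that, when $y_m=Cx+\nu$,
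$$
|\hat x(T)-x(T)|\le\kappa\|\nu\|_2\qquad\text{for all }x(0)\text{ and }\nu\in\mathcal L_2[0,T].
$$

\noindent{\bf Problem Formulation} Determine the following infima, taken over all converters in $\calp(n,p,q)$ and all inputs:
\begin{itemize}
\item $\kappa^\star$, the least noise gain of an FCT observer;
\item $\gamma^\star_T$, the least $\gamma$ for which Assumption \ref{ass1} holds with $t_c=T$ and some $\lambda$;
\item $\gamma^\star_\infty$, the least $\gamma$ for which it holds with some $t_c<\infty$ and some $\lambda$.
\end{itemize}

\section{Main Result}
\label{sec3}

\subsection{The least noise and adaptation gains}

To state the result we define
$$
N:=\frac np,\quad P:=p+2q,\quad k:=\Big\lceil\frac nP\Big\rceil,\quad a:=k\ln k,\quad g:=\frac{\ln^2N}{2\ln d},\quad\Psi:=a+g.
$$
All asymptotic statements are for $N\to\infty$ and are {\em uniform} in $p\ge1$ and $q\ge0$. Constants may depend on the fixed data $m,\calu,L,r,T,\mu$.

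\begin{proposition}\em
\label{main}
Consider the class $\calp(n,p,q)$. As $N\to\infty$:
\begin{enumerate}[(i)]
\item $\ln\kappa^\star=(1+o(1))(a+g)$;
\item $\ln\gamma^\star_T=(1+o(1))\,n(2a+4g)$;
\item $\ln\gamma^\star_\infty$ lies between two positive constant multiples of $n(k+g)$.
\end{enumerate}
For any fixed $\lambda>0$, the observer \eqref{obs} attains (i) and (ii) simultaneously on the converter of Subsection \ref{net}, with a preassigned piecewise constant input.
\end{proposition}

The lower bounds are proved in Subsection \ref{low} and the upper bounds in Subsection \ref{up}. Both use the estimate
\begin{equation}
\label{small}
k+\ln N\,\ln(k+\ln N)=o(\Psi).
\end{equation}
To see it, note that $k\le\ln N+a/\ln\ln N$. The second term is $O(\ln N\ln\ln N)$ if $k\le\ln^3N$, and $O(k^{1/3}\ln k)$ otherwise.

\begin{remark}
If $k\ge\ln^2N$, then $a$ dominates, and it depends on $p$ and $q$ only through $p+2q$. This is {\bf R1}, and it quantifies the role of the number of sensors discussed in \cite[Remark 3]{BOB}. If $k\le\ln N$, then $g$ dominates, which gives the sharpness in {\bf R2}. For one sensor and one duty ratio the leading terms are
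$$
\begin{array}{c|ccc}
&q=0&q=1&q\ge n/\ln n\\\hline
\ln\kappa^\star&n\ln n&\frac13n\ln n&\ln^2n/(2\ln2)\\[2pt]
\ln\gamma^\star_T&2n^2\ln n&\frac23n^2\ln n&2n\ln^2n/\ln2
\end{array}
$$
\end{remark}

\begin{remark}
The value of $\Delta$ depends on the units. Returning to fluxes and charges multiplies $\Delta$ by $e^{O(n)}$ and changes $\kappa$ by a bounded factor, provided the inductances and capacitances stay in a fixed compact subset of $(0,\infty)$. The same holds for a fixed rescaling of the outputs. Such changes do not affect Proposition \ref{main}.
\end{remark}

\subsection{Proof of the lower bounds}
\label{low}

The arguments in this subsection apply to all measurable $u$ with values in $[0,1]^m$.

\begin{lemma}\em
\label{hide}
Consider a converter in $\calp(n,p,q)$, such a signal $u$, a time $\tau>0$ and integers $D,l\ge0$. Put $l':=\max\{l-D,0\}$. There is a subspace of $\mathbb R^n$, of codimension at most $2pDd^D+lP$, on which
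$$
\sup_{t\le\tau}|C\Phi(t)\theta|\le\frac{(L\tau)^{D+l'}}{d^{D^2/2}\;l'!}\,|\theta|.
$$
\end{lemma}

\begin{proof}
Let $V_j$ be the span of the rows of all $CA_w$ with $|w|\le j$, and let $\Pi_j$ be the orthogonal projector onto it. Counting words gives $\dim V_j\le2pd^j$. The rows of $J_1,\dots,J_m$ span a space $F$ of dimension at most $2q$. If $w$ ends in exactly $i$ zeros, the rows of $CA_w$ lie in $(V_0+F)A_0^i$. Hence also $\dim V_j\le(j+1)P$.

Since $V_jA_i\subset V_{j+1}$, we have $\Pi_j\Lambda(u)=\Pi_j\Lambda(u)\Pi_{j+1}$. Consequently $z:=\Phi\theta$ satisfies
\begin{equation}
\label{flag}
|\Pi_j\dot z|\le L|\Pi_{j+1}z|,\qquad|z|\le|\theta|,\qquad|Cz|\le|\Pi_0z|.
\end{equation}

For each $0\le j<D$, divide $[0,\tau]$ into $d^{D-j}$ equal intervals and require $\Pi_jz$ to vanish at their left endpoints. These are at most $2pDd^D$ linear conditions on $\theta$ in total. By \eqref{flag} they give $\sup|\Pi_jz|\le L\tau d^{j-D}\sup|\Pi_{j+1}z|$, with suprema over $[0,\tau]$. Therefore
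\begin{equation}
\label{grids}
\sup|Cz|\le(L\tau)^Dd^{-D(D+1)/2}\sup|\Pi_Dz|.
\end{equation}
This proves the claim if $l\le D$.

If $l>D$, we also require $\Pi_{l-1}\theta=0$, which adds at most $lP$ conditions. Then $\Pi_jz(0)=0$ for all $j<l$. Downward induction from $j=l$, using \eqref{flag}, gives $|\Pi_jz(t)|\le(Lt)^{l-j}|\theta|/(l-j)!$. Substituting the case $j=D$ in \eqref{grids} completes the proof.
\end{proof}

We apply the lemma with $\tau=T$ and $D=\lfloor\log_d(N/\ln^2N)\rfloor$. Then
$$
n_0:=2pDd^D=O(n/\ln N),\qquad\tfrac12D^2\ln d=g-O(\ln N\ln\ln N).
$$
For $n_0<i\le n$ take $l=\lfloor(i-n_0-1)/P\rfloor$. The codimension is then less than $i$, and $k(i-n_0)/n-2\le l\le k$. From $l!/l'!\le k^D$ and $k^l/l!\le e^k$ we obtain, using \eqref{small},
$$
\ln l'!\ge(l-D)\ln k-k\ge\frac in\,a-o(\Psi).
$$
The factor $(LT)^{D+l'}$ is $e^{o(\Psi)}$. Hence, on a subspace of codimension less than $i$,
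\begin{equation}
\label{eps}
\sup_{t\le T}|C\Phi(t)\theta|\le\varepsilon_i|\theta|,\qquad\varepsilon_i=\exp\Big\{-\frac in\,a-g+o(\Psi)\Big\},
\end{equation}
uniformly in $i$, in the converter and in $u$.

\subsubsection*{The noise gain}
Run the converter without noise from any $x(0)$, and let $u$ be the resulting input. Choose a unit vector $\theta$ satisfying \eqref{eps} with $i=n$. The initial state $x(0)+\theta$ and the noise $\nu=-C\Phi\theta$ produce the same record, hence the same estimate. The error is now $|\Phi(T)\theta|\ge e^{-LT}$, while $\|\nu\|_2\le\sqrt T\varepsilon_n$. Thus $\ln\kappa\ge\Psi-o(\Psi)$.

\subsubsection*{The adaptation gain with a fixed convergence time}
Let $t\le T$. By \eqref{basic}, \eqref{eps} and the Courant--Fischer theorem, the $i$-th largest eigenvalue of $\Omega(t)$ is at most $\varepsilon_i^2$ for $i>n_0$. The others are at most one. Therefore, for every $\lambda$,
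$$
\Delta^2(t)\le\prod_{i>n_0}\varepsilon_i^4\le\exp\{-n(2a+4g)+o(n\Psi)\}.
$$
Integration over $[0,T]$ gives the lower bound in (ii).

\subsubsection*{The adaptation gain with a free convergence time}
If $k\le g$, use Lemma \ref{hide} with the same $D$, $l=0$ and $\tau=g/r$. Its bound is $e^{-g+o(g)}$. If $k>g$, use $D=0$, $l=\lfloor(k-1)/2\rfloor$ and $\tau=l/(e^2L)$. Its bound is then at most $(eL\tau/l)^l=e^{-l}$.

In both cases the codimension is at most $n/2$, and $|C\Phi(t)\theta|\le e^{-r\tau}|\theta|$ for $t>\tau$. Hence, at all times, at least $n/2$ eigenvalues of $\Omega$ are at most $e^{-2c(k+g)}$, for a constant $c>0$. It follows that
$$
\Delta^2\le\Delta\|\Omega\|\le e^{-cn(k+g)}\|\Omega\|.
$$
Finally, $\|\Omega(t)\|\le\int_0^t\lambda e^{-\lambda(t-s)}e^{-2rs}ds$, so $\int_0^\infty\|\Omega\|dt\le1/(2r)$ for every $\lambda$. This gives the lower bound in (iii).\qed

\section{Probing Signal Design}
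\label{sec4}

In this section $A_0,\dots,A_m$ are arbitrary square matrices with $\|A_i\|_\infty\le2$, and $\Phi_\alpha$ is the transition matrix of $A_0+\sum_i\alpha_iA_i$ under an input $\alpha$. Inputs are piecewise constant and do not depend on these matrices.

Fix an integer $b\ge1$, and let $K\le2d^b$ be the number of words of length at most $b$. The first step shows that $K$ copies of {\em any} input can be placed so that their starting times resolve all these words.

\begin{lemma}\em
\label{step}
There is $c_0=c_0(b,m,\calu)\ge1$ with the following property. For every input $\alpha$ of duration $h\le1$ there is an input $\alpha'$ of duration $2Kh$ containing $K$ nonoverlapping copies of $\alpha$, starting at times $t_1,\dots,t_K$. Moreover, there are scalars $\pi_{w,l}$, independent of the $A_i$, such that for all $|w|\le b$
$$
\sum_{l=1}^K|\pi_{w,l}|\le c_0h^{-b},\qquad
\Big\|\sum_{l=1}^K\pi_{w,l}\Phi_{\alpha'}(t_l)-A_w\Big\|_\infty\le c_0h.
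$$
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the $K$-dimensional algebra of polynomials in noncommuting variables $X_0,\dots,X_m$, with terms of degree above $b$ discarded. For an input $\beta$, let $\sig(\beta)\in\mathcal T$ be the final value of the solution of
$$
\dot\sig=\Big(X_0+\sum_{i=1}^m\beta_iX_i\Big)\sig,\qquad\sig(0)=1.
$$
Following $\beta$ by $\beta'$ gives the product $\sig(\beta')\sig(\beta)$.

We first show that the elements $\sig(\beta)$, for $\beta$ of duration at most one, span $\mathcal T$. The values $Z_0,\dots,Z_m$ of $X_0+\sum_iu_iX_i$ at $d$ affinely independent points of $\calu$ are a basis of the terms of degree one. The span in question contains $e^{s_1Z_{i_1}}\cdots e^{s_jZ_{i_j}}$ for all small positive $s_1,\dots,s_j$. This is a polynomial in $s_1,\dots,s_j$, so the span contains all its coefficients. These include $1$ and $Z_{i_1}\cdots Z_{i_j}$, and such elements span $\mathcal T$.

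Let $\mathcal K\subset\mathcal T$ be the compact set of elements with constant term one and all coefficients in $[-1,1]$. Its elements are invertible. Given $U\in\mathcal K$, we can successively choose inputs $\beta^1,\dots,\beta^K$ of duration at most one such that
$$
U_1:=\sig(\beta^1),\qquad U_{l+1}:=\sig(\beta^{l+1})\,U\,U_l
$$
form a basis of $\mathcal T$. Indeed, $UU_l$ is invertible, so the candidates for $U_{l+1}$ span $\mathcal T$. The same inputs work in a neighborhood of $U$, with a bounded inverse of the basis matrix. By compactness there is a constant $c'$ such that, for every $U\in\mathcal K$, some choice gives
\begin{equation}
\label{span}
X_w=\sum_l\pi'_{w,l}U_l,\qquad\sum_l|\pi'_{w,l}|\le c',\qquad|w|\le b.
\end{equation}

Stretch $\alpha$ to an input $\bar\alpha$ of duration one and take $U=\sig(\bar\alpha)\in\mathcal K$. Concatenate $\beta^1,\bar\alpha,\beta^2,\bar\alpha,\dots,\beta^K,\bar\alpha$, pad with a constant to duration $2K$, and compress time by the factor $h$. This defines $\alpha'$.

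Compression multiplies terms of degree $j$ by $h^j$, so we put $\pi_{w,l}:=h^{-|w|}\pi'_{w,l}$. By \eqref{span}, the terms of order at most $b$ in the Peano--Baker series of $\sum_l\pi_{w,l}\Phi_{\alpha'}(t_l)$ add up to $A_w$. The system matrix has norm at most $2d$, and $t_l\le2Kh$. Hence the remaining terms have norm at most $c'h^{-b}(4dKh)^{b+1}e^{4dK}$, which is a constant times $h$.
\end{proof}

Iterating the lemma yields the probing signal and its demodulators.

\begin{proposition}\em
\label{probe}
There is $c_1=c_1(b,m,\calu)\ge1$ with the following property. Let $D$ be a positive multiple of $b$ and let $0<H\le1/c_1$. There are an input $\alpha$ of duration $H$ and scalar functions $\varphi_w$, $|w|\le D$, such that
\begin{equation}
\label{demnorm}
\|\varphi_w\|_2\le c_1^D\,H^{-D-1/2}\,(4^{1/b}d)^{D^2/2}
\end{equation}
and, whenever $\max_i\|A_i\|_\infty\le\sigma$ with $\sigma\in[1,2]$,
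\begin{equation}
\label{dem}
\Big\|\int_0^H\varphi_w\Phi_\alpha\,dt-A_w\Big\|_\infty\le c_1H\sigma^D.
\end{equation}
\end{proposition}

\begin{proof}
Write $D=bs$ and $h_j:=H(2K)^{j-s}$. Let $\alpha^0$ be a constant input of duration $h_0$. Obtain $\alpha^{j+1}$ from $\alpha^j$ by Lemma \ref{step}, with times $t^j_l$ and coefficients $\pi^j_{w,l}$, and put $\alpha:=\alpha^s$.

Each index sequence $(l_0,\dots,l_{s-1})$ identifies a copy of $\alpha^0$ in $\alpha$, starting at $t=\sum_jt^j_{l_j}$. These copies do not overlap, and
$$
\Phi_\alpha(t+\tau)=\Phi_{\alpha^0}(\tau)\,\Phi_{\alpha^1}(t^0_{l_0})\cdots\Phi_{\alpha^s}(t^{s-1}_{l_{s-1}}),\qquad0\le\tau\le h_0.
$$
Split $w=w_0\cdots w_{s-1}$ into possibly empty words of length at most $b$. Let $\varphi_w$ equal $h_0^{-1}\prod_j\pi^j_{w_j,l_j}$ on each such copy, and zero elsewhere. Then
$$
\|\varphi_w\|_2\le h_0^{-1/2}\prod_{j<s}c_0h_j^{-b}\le(2Kc_0)^DH^{-D-1/2}(2K)^{D^2/(2b)},
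$$
which gives \eqref{demnorm} because $2K\le4d^b$.

Furthermore, $\int_0^H\varphi_w\Phi_\alpha\,dt=\bar\Phi F_0\cdots F_{s-1}$, where
$$
\bar\Phi:=\frac1{h_0}\int_0^{h_0}\Phi_{\alpha^0}\,d\tau,\qquad F_j:=\sum_l\pi^j_{w_j,l}\Phi_{\alpha^{j+1}}(t^j_l).
$$
We have $\|\bar\Phi-I\|_\infty\le e^{2dH}-1$, $\|F_j-A_{w_j}\|_\infty\le c_0h_j$ and $\|A_{w_j}\|_\infty\le\sigma^b$. Expanding the product and using $\sum_{j<s}h_j\le H$, we bound the left side of \eqref{dem} by $\sigma^D(e^{(2d+c_0)H}-1)$. Both claims follow with $c_1=\max\{2Kc_0,\,2(2d+c_0)\}$.
\end{proof}

\section{Application to a Network of \'Cuk Cells}
\label{sec5}

In this section we construct the extremal converter. A change of time unit multiplies the gains by fixed constants, so we assume $L=3d$ and $r\le1$. We also assume $q\le n$, since replacing a larger $q$ by $n$ leaves $k=1$. Constants may now depend on $b$ and $\lambda$ as well.

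\subsection{The converter}
\label{net}

The states are indexed by the nodes of a forest with $p$ roots. A node is written $v=ow$, with $o$ a root and $w$ a word. Its depth is $|v|:=|w|$, and its possible children are $v0,\dots,vm$. The {\em ladder} headed by $v$ is the sequence $v,v0,v00,\dots$

Start with the $p$ ladders headed by the roots, and repeat the following operation $q$ times. Choose a node $v$ of least depth for which a child $vi$, $i\ge1$, is missing, and add the two ladders headed by $vi$ and $vii$. This produces $P$ ladders. Finally, retain only the $n$ nodes of least depth, breaking ties arbitrarily. The parent of a retained node is retained.

For $i=0,\dots,m$ define
$$
S_i:=\sum_{v:\ vi\text{ retained}}e_ve_{vi}^\top,\qquad J_i:=S_i-S_i^\top.
$$
Let $R$ be any diagonal matrix with entries in $[r,1]$, and let $C$ measure the roots. The sources are arbitrary.

Before truncation, each operation adds to $J_i$ the rank-two matrix
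$$
(e_v-e_{vii})e_{vi}^\top-e_{vi}(e_v-e_{vii})^\top,
$$
which is the switching matrix of the \'Cuk converter in \cite[Section 5.1]{BOB}. Reading nodes of even depth as capacitors and nodes of odd depth as inductors, the model describes $LC$ ladders joined by \'Cuk cells. The rank condition survives truncation, and $\|\Lambda(u)\|$ and $\|\Lambda(u)\|_\infty$ are at most $2d+1\le3d$. Hence the converter belongs to $\calp(n,p,q)$.

From now on $D$ is the least multiple of $b$ with $D\ge2+\log_d(3N)$, and $\ell:=D+k$. The forest has the following properties.
\begin{enumerate}[{\bf P1}]
\item Every node of depth greater than $D$ ends in the letter $0$.
\item All depths are less than $\ell$, and $\sum_v|v|\le n(D+k/2)$.
\end{enumerate}
To prove them, let $D_0$ be the least depth at which a child is missing after the $q$ operations and before truncation. All $pd^{D_0}$ possible nodes of depth $D_0$ are present, and they lie on different ladders. Hence $d^{D_0}\le P/p\le3N$. The least depth at which a child is missing never decreases during the construction, so every ladder has its head at depth at most $D_0+2\le D$. This gives {\bf P1}. It also shows that, before truncation, each depth from $D$ on contains $P$ nodes. The $i$-th retained node, in order of depth, therefore has depth at most $D+\lfloor(i-1)/P\rfloor$, which gives {\bf P2}.

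\subsection{Observability under the probing signal}

\begin{proposition}\em
\label{gram}
There is $c_2=c_2(b,m,\calu)$ such that, for every $\rho\ge(12d)^2$, some piecewise constant input of duration $t_1\le2\ell/\rho$ gives, for the converter above,
$$
W:=\int_0^{t_1}\Phi^\top C^\top C\Phi\,dt\ \ge\ \frac1\rho\exp\Big\{-D^2\Big(\ln d+\frac{\ln4}b+\frac8\rho\Big)-c_2\ell\Big\}\,\Sigma^2,
$$
where $\Sigma:=\operatorname{diag}\{\rho^{-|v|}\}$.
\end{proposition}

\begin{proof}
{\em Step 1: scaling.} In the variables $\zeta=\Sigma z$ and $\tau=\rho t$, the system $\dot z=\Lambda(u)z$ has the matrices
$$
\tilde A_0=S_0-\rho^{-2}S_0^\top-\rho^{-1}R,\qquad\tilde A_i=S_i-\rho^{-2}S_i^\top\quad(i\ge1),
$$
and the same output matrix $C$. Let $\tilde\Phi$ be its transition matrix. We have $\|\tilde A_i-S_i\|_\infty\le2/\rho$ and $\|\tilde A_i\|_\infty\le\sigma:=1+2/\rho$.

For each node $v$ with root $o$ there are scalars $\chi_{v,w}$ such that
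\begin{equation}
\label{chi}
e_v^\top=\sum_{|w|\le|v|}\chi_{v,w}\,e_o^\top\tilde A_w,\qquad\sum_w|\chi_{v,w}|\le\sigma^{|v|}.
\end{equation}
This follows by induction on the depth from $e_{vi}^\top=e_v^\top\tilde A_i-e_v^\top(\tilde A_i-S_i)$. Indeed, the last row vector is supported on $v$ and its parent, and has norm at most $2/\rho$.

{\em Step 2: virtual measurements.} Put
$$
\delta:=\min\Big\{\frac1{2c_1},\frac1{32d^2}\Big\},\qquad H:=\delta e^{-4D/\rho}.
$$
In the time $\tau$, apply the input of Proposition \ref{probe} on $[0,H]$, extend it by a constant to $[0,\delta]$, and use this pattern for $2\ell$ periods. The duration in the original time is $t_1=2\ell\delta/\rho$.

For $|v|\le D$ define
$$
\psi_v:=\sum_w\chi_{v,w}\varphi_w,\qquad f_v:=\int_0^H\psi_v\,e_o^\top\tilde\Phi\,d\tau.
$$
Since $\sigma^D\le e^{2D/\rho}$, \eqref{dem} and \eqref{chi} give
\begin{equation}
\label{virt}
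\|f_v-e_v^\top\|_\infty\le c_1H\sigma^{2D}\le\tfrac12.
\end{equation}
By \eqref{demnorm} and \eqref{chi}, $\|\psi_v\|_2\le\Gamma$, where
$$
\ln\Gamma=\frac{D^2}2\Big(\ln d+\frac{\ln4}b+\frac8\rho\Big)+O(D)
$$
uniformly in $\rho$.

The trees are dynamically decoupled. Fix an initial state $\zeta\ne0$ supported on the tree with root $o$, and let $y_o:=e_o^\top\tilde\Phi\zeta$ on $[0,2\ell\delta]$. With $M:=\tilde\Phi(\delta)$, periodicity gives
\begin{equation}
\label{samples}
|f_vM^j\zeta|=\Big|\int_0^H\psi_v(\tau)\,y_o(j\delta+\tau)\,d\tau\Big|\le\Gamma\|y_o\|_2,\qquad0\le j<2\ell,
\end{equation}
for all nodes $v$ of this tree with $|v|\le D$.

{\em Step 3: the ladders.} Let $B:=(M-I)/\delta$, and let $\bar u$ be the mean of the input over a period. The Peano--Baker series gives
$$
\Big\|B-\tilde A_0-\sum_{i=1}^m\bar u_i\tilde A_i\Big\|_\infty\le\frac{e^{2d\delta}-1-2d\delta}\delta\le4d^2\delta\le\frac18.
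$$
By {\bf P1}, a node of depth greater than $D$ has the form $v0$, with $e_v^\top S_i=0$ for all $i\ge1$. For such a node,
\begin{equation}
\label{lad}
\|e_v^\top B-e_{v0}^\top\|_\infty\le\frac18+\frac{2d}\rho\le\frac14.
\end{equation}
On the other hand, $\Sigma^{-1}M\Sigma$ is the transition matrix of the unscaled system over the time $\delta/\rho$. Hence
$$
\|\Sigma^{-1}(2B)\Sigma\|_\infty\le\frac{2(e^{3d\delta/\rho}-1)}\delta\le\frac{12d}\rho\le\rho^{-1/2}.
$$
By {\bf P2}, the vectors $\zeta^{(j)}:=(2B)^j\zeta$ then satisfy $|\zeta^{(j)}|_\infty\le\rho^{\ell-1-j/2}|\zeta|_\infty$. Therefore
$$
Z:=\sup_{j\ge0}|\zeta^{(j)}|_\infty
$$
is attained at some $j<2\ell$ and some node of the tree. That node cannot have depth greater than $D$, because there \eqref{lad} gives
$$
|\zeta^{(j)}_{v0}|\le\tfrac12|\zeta^{(j+1)}_v|+\tfrac14Z\le\tfrac34Z.
$$
So it is a node $v$ with $|v|\le D$, and \eqref{virt} gives $Z\le|f_v\zeta^{(j)}|+Z/2$. Expanding $(M-I)^j$ and using \eqref{samples}, we conclude that
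$$
|\zeta|_\infty\le Z\le2(4/\delta)^{2\ell}\,\Gamma\,\|y_o\|_2.
$$

Each tree has at most $d^\ell$ nodes. Squaring and adding over the trees we obtain, for every $\zeta\in\mathbb R^n$,
$$
|\zeta|^2\le4d^\ell(4/\delta)^{4\ell}\,\Gamma^2\int_0^{2\ell\delta}|C\tilde\Phi\zeta|^2d\tau.
$$
For $\zeta=\Sigma\theta$ the integral equals $\rho\,\theta^\top W\theta$, which proves the claim.
\end{proof}

\subsection{Proof of the upper bounds}
\label{up}

Fix $b$ and $\lambda$, and take $\rho=\max\{(12d)^2,4\ell/T\}$, so that $t_1\le T/2$. Extend the input by a constant to $[0,T]$, and put $g_b:=(1+2/b)g$. Since $D=\log_dN+O(1)$,
$$
D^2\Big(\ln d+\frac{\ln4}b+\frac8\rho\Big)\le2g_b+O(\ln N).
$$
From $k\ln\ell\le a+D$ and \eqref{small} we get $k\ln\rho\le a+o(\Psi)$ and $D\ln\rho+\ell=o(\Psi)$. By {\bf P2}, $\Sigma^2\ge\rho^{-2\ell}I$ and $\det\Sigma^2\ge\rho^{-n(2D+k)}$. Proposition \ref{gram} therefore yields
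\begin{equation}
\label{wbound}
\lambda_{\min}(W)\ge e^{-2(a+g_b)-o(\Psi)},\qquad\det W\ge e^{-n(a+2g_b)-o(n\Psi)}.
\end{equation}

\subsubsection*{The adaptation gain with a fixed convergence time}
On $[T/2,T]$ we have $\Omega\ge\lambda e^{-\lambda T}W$. Hence $\int_{T/2}^T\Delta^2dt\ge I_0$, for a number of the form $I_0=\exp\{-n(2a+4g_b)-o(n\Psi)\}$. Choose
$$
\gamma:=2I_0^{-1}\ln(1/I_0).
$$
For large $N$, Assumption \ref{ass1} holds with $t_c=T$, and $\ln\gamma=n(2a+4g_b)+o(n\Psi)$.

\subsubsection*{The noise gain}
We keep this $\gamma$. Along the preassigned input, noise does not affect $\Phi$, $\Omega$ or $\omega$. It enters through
$$
\eta(t):=Y(t)-\Omega(t)\theta=\int_0^t\lambda e^{-\lambda(t-s)}\Phi^\top(s)C^\top\nu(s)\,ds.
$$
Solving the equation of $\hat\theta$ and using $\omega_c(T)=\omega(T)$ gives
\begin{equation}
\label{noise}
\fct(T)-\theta=\frac1{1-\omega(T)}\int_0^T\gamma\Delta^2\,\frac{\omega(T)}{\omega(t)}\,\Omega^{-1}\eta\,dt,
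\end{equation}
where the integrand is zero when $\Delta=0$. The Cauchy--Schwarz inequality gives $|z^\top\eta|\le(\lambda z^\top\Omega z)^{1/2}\|\nu\|_2$ for all $z$. Taking $z=\Omega^{-1}\eta$ we get
$$
|\Omega^{-1}\eta|\le\big(\lambda/\lambda_{\min}(\Omega)\big)^{1/2}\|\nu\|_2.
$$

On $[0,T/2]$ we have $\omega(T)/\omega(t)\le e^{-\gamma I_0}=I_0^2$. Also $\Delta^2\le\lambda_{\min}(\Omega)^{1/2}$, because $\Omega\le I$. This part of the integral in \eqref{noise} is at most $T\sqrt\lambda\,\gamma I_0^2\|\nu\|_2=o(1)\|\nu\|_2$.

On $[T/2,T]$ the weight $\gamma\Delta^2\omega(T)/\omega(t)$ is the derivative of $\omega(T)/\omega(t)$, so its integral is at most one. This part is at most $e^{\lambda T/2}\lambda_{\min}(W)^{-1/2}\|\nu\|_2$.

Since $1-\omega(T)\ge\mu$ and $\|\Phi(T)\|\le1$, \eqref{wbound} gives $\ln\kappa\le a+g_b+o(\Psi)$. Letting $b$ tend to infinity sufficiently slowly with $N$ proves the upper bounds in (i) and (ii), with the same input and observer.

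\subsubsection*{The adaptation gain with a free convergence time}
Take instead $b=1$, $\rho=(12d)^2$ and $\lambda=1$. Proposition \ref{gram} gives $t_1\le\ell$ and $W\ge e^{-O(k+g)}I$. On $[\ell,\ell+1]$ we have $\Omega\ge e^{-\ell-1}W$, so $\int_0^{\ell+1}\Delta^2dt\ge e^{-O(n(k+g))}$. This is the upper bound in (iii), and the proof of Proposition \ref{main} is complete.\qed

\begin{remark}
Together, \eqref{eps} and \eqref{wbound} also describe the best observability Gramian on $[0,T]$, over $\calp(n,p,q)$ and all inputs. The largest possible minimum eigenvalue is $e^{-(2+o(1))(a+g)}$, and the largest possible determinant is $e^{-(1+o(1))n(a+2g)}$.
\end{remark}

\section{Observer-based PI-PBC}
\label{sec6}

In this section we compare the controller of \cite{BOB} with one that probes first. Let $(x^\star,u^\star)$ be an equilibrium of \eqref{sys} with $u^\star\in[0,1]^m$. The observer-based PI-PBC is
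\begin{equation}
\label{pi}
\dot x_c=\tilde y,\qquad u=-K_P\tilde y-K_Ix_c,\qquad\tilde y_i=(J_ix^\star+G_iE)^\top(\hat x-x^\star),
\end{equation}
with symmetric $K_P,K_I>0$. As in \cite{BOB}, it is analyzed without noise or saturation. When $\hat x=x$ and $R>0$, all trajectories $(x,x_c)$ are bounded and $x(t)\to x^\star$; see \cite{HER} and \cite[Proposition 1]{BOB}.

\begin{proposition}\em
The following statements hold as $N\to\infty$.
\begin{enumerate}[(i)]
\item Consider any converter in $\calp(n,p,q)$, for any $q$, in closed loop with \eqref{obs} and \eqref{pi}. Let $\xi(0)=x^\star$, $\hat\theta(0)=0$ and $x_c(0)=-K_I^{-1}u^\star$. If $\hat x(T)=x(T)$ for all $x(0)$ in a neighborhood of $x^\star$, then
$$
\ln\gamma\ge(2-o(1))\,nN\ln N.
$$
\item For the converter of Subsection \ref{net}, apply on $[0,T]$ the input of Proposition \ref{main}, and use \eqref{pi} afterwards. There is a gain with $\ln\gamma=(1+o(1))n(2a+4g)$ such that, for all $x(0),x_c(0),\xi(0),\hat\theta(0)$, we have $\hat x(t)=x(t)$ for $t\ge T$ and $x(t)\to x^\star$.
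\end{enumerate}
\end{proposition}

\begin{proof}
In (i), if $x(0)\ne x^\star$ then $\theta\ne\hat\theta(0)$, so \eqref{err} forces $\omega(T)\le1-\mu$. The closed-loop equations are locally Lipschitz. Letting $x(0)\to x^\star$, we find that Assumption \ref{ass1} holds with $t_c=T$ along the solution $x\equiv x^\star$, $u\equiv u^\star$. On this solution $\Phi$ is the transition matrix of the converter obtained by absorbing $\sum_iJ_iu_i^\star$ in $J_0$ and setting $J_1=\dots=J_m=0$. That converter lies in $\calp(n,p,0)$, where $k=\lceil N\rceil$, and Proposition \ref{main}(ii) gives the bound.

In (ii), $\omega$ does not depend on the initial conditions during $[0,T]$, and $\omega(T)\le1-\mu$ by Proposition \ref{main}. Since $\omega$ is nonincreasing, \eqref{err} gives $\hat x=x$ for $t\ge T$. From then on \eqref{pi} is the full-state PI-PBC.
\end{proof}

\section{Conclusions and Future Work}
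\label{sec7}

We have found the leading term of the logarithm of the least noise and adaptation gains for observation in a fixed time, over converters with bounded system matrices, fixed $m$ and $n/p\to\infty$. In this regime no FCT observer has a noise gain polynomial in $n/p$, and Assumption \ref{ass1} requires an adaptation gain that is superexponential in $n$. Switching can still help greatly. With one sensor and enough switches, probing lowers the order of $\ln\kappa$ from $n\ln n$ to $\ln^2n$, and that of $\ln\gamma$ from $n^2\ln n$ to $n\ln^2n$.

The lower bounds hold for every converter in the class, whereas the upper bounds are proved for one family. The results are asymptotic, and the constant in Lemma \ref{step} comes from compactness, so they give no numerical tuning rule for the fourth-order example of \cite{BOB}. Explicit constants, and the corresponding limits under a bound on the switching frequency, are left for future work.

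\end{document}
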